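# Near-Optimality under Verified Stability: Construction, Obstructions, and the Role of Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural methods for optimal control seek a continuous feedback that is nearly optimal and whose stability can be verified at every state. We ask whether such a feedback exists when the value function is not smooth. We consider analytic control-affine systems with quadratic control cost, a controllable linearization, and a rank condition at equilibria. We assume that some smooth, locally exponentially stabilizing feedback attracts a domain $X$, and we measure optimality among trajectories in $X$. In dimension at least four, we prove that smooth feedbacks stabilizing every state of $X$ approach the optimal cost, both at any given state and on average over any compact set. Under a properness condition, one shallow network supplies the controller, a Lyapunov function, and a cost bound. The dimension cannot be lowered. For an inverted pendulum with small friction and expensive control, and for a polynomial problem in dimension three, every stabilizing Lipschitz feedback loses an arbitrarily large factor on an open set. In dimension three, the obstruction is a knot.

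## 1 Introduction

Learned controllers are increasingly expected to come with proofs. In a common approach, a network approximates the solution of the Hamilton–Jacobi–Bellman (HJB) equation, a controller is computed from its gradient, and a solver checks a Lyapunov inequality. Meng et al. (2024) developed this approach for policy iteration, allowing the value function to be only a viscosity solution. They also found that an apparently converged network can fail to stabilize a pendulum, and argued that verification is needed to secure both optimality and stability.

This approach presumes that the two goals are compatible. An optimal feedback typically jumps where the value function is not differentiable. A network can bridge the jump in a thin layer, but the layer may contain equilibria or cycles. These can have little effect on an average cost, while a single one defeats verification. We therefore ask:

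1. If a system has a smooth stabilizing feedback, does it have one that is nearly optimal?
2. Can a network represent such a feedback together with a certificate?
3. When the two goals conflict, how much performance is lost?

The answers depend on the state dimension $n$. We assume analytic dynamics, a controllable linearization, a rank condition at equilibria, and one smooth, locally exponentially stabilizing feedback on a domain $X$ (Hypothesis 2.2). Optimality refers to trajectories in $X$. Our contributions are the following.

1. For $n\ge4$, smooth feedbacks that stabilize all of $X$ approach the optimal cost pointwise and in $L^1$ on compact sets (Theorem 4.1). No regularity of the value function is assumed, and one input suffices.
2. If, in addition, the cost of the initial feedback has compact sublevel sets, a one-hidden-layer network attains this average performance and satisfies a strict Lyapunov inequality (Theorem 4.3).
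3. For $n=2$ and $n=3$, the loss can be an arbitrarily large factor on an open set (Theorems 5.1 and 5.3). On a pendulum with small friction and expensive control, no sequence of admissible policies converges to the optimum, whatever the algorithm or initialization. Adding $4-n$ controller states removes the gap (Corollary 4.4).

**Related work:** (1) Nearly optimal discontinuous feedbacks exist in great generality (Ancona & Bressan, 2007; Bressan & Priuli, 2007). Kunisch & Walter (2021) construct neural feedbacks when the value function is regular. The closest work is that of Kunisch & Vásquez-Varas (2023), who allow nonsmooth value functions and obtain smooth feedbacks that are nearly optimal in $L^p$ over long finite horizons. They do not assert that every trajectory converges, and Section 5 shows that this additional requirement can create a gap. Liu (2026) deduces stability and near-optimality from verified residual bounds for a given network. Our question is whether a suitable network exists. Han & Yang (2024) study the nonsmooth value function of the pendulum, and Rosier & Sontag (1999) find gaps between nonsmooth and smooth storage functions in $H_\infty$ control.

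(2) The construction uses three earlier ideas. Averaging controls against densities comes from convex formulations of control (Vinter, 1993; Rantzer, 2001). Perturbing controls to obtain embedded trajectories was used by Coron (1995) for time-varying stabilization, where the restriction $n\ge4$ also appears. Steering many states onto finitely many trajectories resembles LQR-trees (Tedrake et al., 2010). Our additional step is to embed the trajectories in the *orbit space of a given stabilizer*. This produces one Lyapunov function for the stabilizer and all the trajectories, so that averaging preserves stability at every state.

## 2 Problem formulation

Let $X\subseteq\mathbb R^n$ be an open set containing the origin. Consider

$$\dot x=f(x)+g(x)u,\qquad L(x,u)=Q(x)+u^TRu, \tag{1}$$

where $u\in\mathbb R^m$, $f(0)=0$, and $R$ is constant, symmetric, and positive definite. The function $Q\in C^\infty(X)$ is positive definite, and so is its Hessian at $0$. The value function is

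$$V^*(x)=\inf_u\int_0^\infty L(x(t),u(t))\,dt .$$

The infimum is over locally bounded measurable controls whose trajectory from $x$ stays in $X$ and tends to $0$. The associated HJB equation is $H(x,DV)=0$, where

$$H(x,p)=\sup_u\{-p\cdot(f(x)+g(x)u)-L(x,u)\}.$$

**Definition 2.1 (Admissible Feedbacks).** A locally Lipschitz map $\kappa:X\to\mathbb R^m$ with $\kappa(0)=0$ is admissible, written $\kappa\in\mathcal U$, if the closed-loop solution from every $x\in X$ stays in $X$, tends to $0$, and has finite cost $J_\kappa(x)$. We write $\kappa\in\mathcal U^\infty$ if, in addition, $\kappa$ is $C^\infty$ and $D(f+g\kappa)(0)$ is Hurwitz.

Clearly $J_\kappa\ge V^*$. For $\kappa\in\mathcal U^\infty$, differentiation under the integral shows that $J_\kappa\in C^\infty(X)$ (see Ehring et al., 2025, Theorem 2.4), and

$$DJ_\kappa\cdot(f+g\kappa)=-L(x,\kappa). \tag{2}$$

**Hypothesis 2.2.**

- (H1) The maps $f,g$ are real analytic, and $(Df(0),g(0))$ is controllable.
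- (H2) At every point of $\mathcal E=\{(x,u):f(x)+g(x)u=0\}$, the Jacobian of $f(x)+g(x)u$ with respect to $(x,u)$ has rank at least $\min\{n,3\}$.
- (H3) There exists $\kappa_0\in\mathcal U^\infty$.

**Remark 2.3.** Condition (H3) is the usual starting point of policy iteration. One can take $X$ to be the domain of attraction of any smooth, locally exponentially stabilizing controller. Condition (H2) holds for every mechanical system $\ddot q=a(q,\dot q)+b(q,\dot q)u$ with $b$ nowhere zero, since the rank is at least $\dim q+1$. Thus the hypothesis holds for the pendulum ($n=2$) and the cart-pole ($n=4$) on such domains.

## 3 Construction

Throughout this section, Hypothesis 2.2 holds, $F=f+g\kappa_0$, and $J_0=J_{\kappa_0}$. We fix a nonnegative weight $\mu\in C_c^\infty(X)$ and write $d\mu=\mu\,dx$. Proofs are in Appendix B.

### 3.1 Lyapunov functions from the orbit space

Let $M$ be a small level ellipsoid of a quadratic local Lyapunov function for $F$. Every nonzero orbit of $F$ crosses $M$ exactly once, transversally. Let $\tau(x)\in\mathbb R$ be the time at which the orbit from $x$ crosses $M$, and let $\Pi(x)\in M$ be the crossing point. These maps are smooth on $X\setminus\{0\}$, the map $\Pi$ is a submersion, and

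$$D\tau\cdot F=-1,\qquad \ker D\Pi=\mathbb RF .$$

Moreover, $\tau(x_k)\to-\infty$ implies $x_k\to0$. For $h\in C^\infty(M)$, set

$$W_h=\tau+h\circ\Pi .$$

Every such function decreases at unit rate along $F$, so we are free to choose $h$.

**Lemma 3.1.** Suppose that $\kappa-\kappa_0\in C_c^\infty(X\setminus\{0\};\mathbb R^m)$ and that $DW_h\cdot(f+g\kappa)<0$ on $X\setminus\{0\}$. Then $\kappa\in\mathcal U^\infty$.

Let $\mathcal U_h$ denote the set of feedbacks satisfying the assumptions of Lemma 3.1.

### 3.2 Feedback via averaging

In the construction, a *trajectory* $(\gamma,u)$ is a solution of (1) on a compact interval $[t_0,T]$, with values in $X\setminus\{0\}$ and piecewise continuous control. Its *completed cost* is

$$\int_{t_0}^TL(\gamma,u)\,dt+J_0(\gamma(T)).$$

It is *$W$-decreasing* if $(W\circ\gamma)'$ is bounded above by a negative constant. Let $V^h(x)$ be the infimum of the completed costs of $W_h$-decreasing trajectories from $x$. We allow $T=t_0$ here and set $V^h(0)=0$. Then $V^*\le V^h\le J_0$.

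**Proposition 3.2 (Averaging).** For every $h\in C^\infty(M)$:

1. $\inf_{\kappa\in\mathcal U_h}\int J_\kappa\,d\mu\le\int V^h\,d\mu$.
2. If a $W_h$-decreasing trajectory from $x$ has a smooth control, then $\inf_{\kappa\in\mathcal U_h}J_\kappa(x)$ is at most its completed cost.

This holds in every dimension. It remains to choose $h$ so that $V^h$ is close to $V^*$.

### 3.3 Reshaping the Lyapunov function

For a time interval contained in $[0,T]$, fix $r>T$. Let $\mathcal A$ be the separable Banach space of controls $\sum_ka_kt^k$ with finite norm $\sum_k|a_k|r^k$. A trajectory is *regular* if its control belongs to $\mathcal A$ and the linearization of (1) along it is controllable on its time interval.

**Lemma 3.3.** For $x\ne0$ and $a>V^*(x)$, there is a regular trajectory on some $[0,T]$ that starts at $x$, has completed cost less than $a$, and satisfies $(\tau\circ\gamma)'(0)<0$.

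The dimension enters in the next two results. Generic curves in the $(n-1)$-dimensional sphere $M$ have no crossings when $n-1\ge3$.

**Proposition 3.4 (Reshaping).** Let $n\ge4$. Consider finitely many regular trajectories $(\gamma_j,u_j)$ on $[t_j,T_j]$, with $(\tau\circ\gamma_j)'(t_j)<0$ and distinct points $\Pi(\gamma_j(t_j))$. After an arbitrarily small perturbation of the controls in $\mathcal A$, with the initial states fixed, there is a compact set $\Gamma\subset M$ such that:

1. $\Gamma$ lies in the union of the curves $\Pi\circ\gamma_j$ and contains none of their initial points.
2. For every neighborhood of $\Gamma$, there is an $h\in C^\infty(M)$ supported in it for which every $\gamma_j$ is $W_h$-decreasing.

Almost every nearby state can be steered onto one of these trajectories without meeting $\Pi^{-1}(\Gamma)$. This gives the following result.

**Proposition 3.5.** If $n\ge4$, then $\inf_h\int V^h\,d\mu=\int V^*\,d\mu$.

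## 4 Approximation analysis

The proofs for this section are in Appendix C.

### 4.1 Approximation by smooth stabilizing feedback

**Theorem 4.1 (No Gap from Dimension Four).** Suppose that Hypothesis 2.2 holds and $n\ge4$.

1. For every compact $\Omega\subset X$ and every $\varepsilon>0$, there is $\kappa\in\mathcal U^\infty$ such that
$$\int_\Omega|J_\kappa-V^*|\,dx\le\varepsilon .$$
2. For every $x\in X$, we have $\inf_{\kappa\in\mathcal U^\infty}J_\kappa(x)=V^*(x)$.

In both statements, it suffices to use feedbacks that equal $\kappa_0$ near the origin and outside a compact subset of $X$.

**Remark 4.2.** By (2), each $J_\kappa$ satisfies $H(x,DJ_\kappa)\ge0$. Under the assumptions of the theorem, $V^*$ is therefore both an infimum and an $L^1_{\rm loc}$ limit of smooth positive definite supersolutions. This complements the representation of value functions from below by smooth subsolutions (Vinter, 1993).

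### 4.2 Approximation by verifiable neural controllers

Let $(w_k,b_k)_{k\ge1}$ be dense in $\mathbb R^{n+1}$. An independent Gaussian sample has this property almost surely. Consider networks and controllers of the form used by Meng et al. (2024):

$$\hat V(x)=\sum_{k=1}^N\beta_k\tanh(w_k\cdot x+b_k),\qquad \hat\kappa=-\tfrac12R^{-1}g^TD\hat V^T. \tag{3}$$

**Theorem 4.3.** Suppose that Hypothesis 2.2 holds, $n\ge4$, and the sublevel sets of $J_0$ are compact subsets of $X$. Let $\Omega\subset X$ be nonempty and compact, and let $\varepsilon>0$. There are a network (3) with $\hat V(0)=0$ and $D\hat V(0)=0$, a compact set $K\subset X$, and constants $c,\delta>0$ such that:

1. $\Omega\cup\{0\}\subseteq\Omega_c:=\{x\in K:\hat V(x)\le c\}\subset\operatorname{int}K$.
2. $D\hat V\cdot(f+g\hat\kappa)+L(x,\hat\kappa)\le-\delta Q$ on $K$.
3. Every closed-loop solution from $\Omega_c$ stays in $\Omega_c$ and tends to $0$, and $V^*\le J_{\hat\kappa}\le\hat V$ on $\Omega_c$.
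4. $\int_\Omega(\hat V-V^*)\,dx\le\varepsilon$.

Outside any neighborhood of the origin, item 2 has a positive margin, as required for verification by a delta-complete solver.

**Corollary 4.4.** Suppose that Hypothesis 2.2 holds with $n\in\{2,3\}$. Append a controller state $z\in\mathbb R^{4-n}$ with dynamics $\dot z=v$ and running cost $|z|^2+|v|^2$. Then Theorem 4.1 applies to the extended problem, whose value function is $V^*(x)+|z|^2$.

## 5 Examples

The first two examples satisfy Hypothesis 2.2 with $X=\mathbb R^n$. Proofs are in Appendix D.

### 5.1 Inverted pendulum

On $\mathbb R^2$, with the upright position at $\theta=0$ and friction $b\ge0$, consider

$$\dot\theta=\omega,\qquad \dot\omega=\sin\theta-b\omega+u,\qquad L=\theta^2+\omega^2+Ru^2 .$$

Let $E=\omega^2/2+\cos\theta$ be the energy. Define two neighborhoods of the hanging position:

$$O=\{0<\theta<2\pi,\ E<-\tfrac12\},\qquad G=\{0\le\theta\le2\pi,\ E\le0\}.$$

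**Theorem 5.1.**

1. If a continuous feedback has no closed-loop equilibrium in $G$, every closed-loop solution from $O$ costs at least $R/36$. In particular, $J_\kappa\ge R/36$ on $O$ for every $\kappa\in\mathcal U$.
2. As $R\to\infty$ and $b\to0$, the ratio $V^*/R$ tends to zero pointwise on $O$ and in $L^1(O)$.

Cheap trajectories pump energy over many swings (Åström & Furuta, 2000). A continuous feedback cannot reverse the motion in both directions without creating an equilibrium. This is an intermediate value obstruction of the kind studied by Sontag & Sussmann (1980). Here it limits performance even though smooth global stabilizers exist.

**Remark 5.2.** The cheap trajectories in the proof stay in $\{0\le\theta\le2\pi,\ E\le1\}$. On any domain containing a neighborhood of this set, a continuous viscosity solution vanishing at $0$ is bounded above by their cost, by the suboptimality principle (Bardi & Capuzzo-Dolcetta, 1997, Chapter III). For large $R$ and small $b$, such a solution is therefore neither an infimum nor a limit of costs of admissible feedbacks. With admissibility understood as in their Definition 2.1, Proposition 2.4 and Theorem 4.4 of Meng et al. (2024) thus need further assumptions. Their pendulum experiments use different parameters and are not contradicted.

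### 5.2 A knotted trajectory in dimension three

Consider the decoupled polynomial system

$$\dot x_1=-x_1+u_1,\quad \dot x_2=-x_2+u_2,\quad \dot x_3=-x_3+(x_3-1)(x_3-2)u_3, \tag{4}$$

with $R=I$.

**Theorem 5.3.** There are a nonempty open set $O'\subset\mathbb R^3$ and constants $c,C>0$ with the following property. For every $\Lambda\ge4$, there is a polynomial state cost $Q\ge|x|^2$ such that, on $O'$,

$$V^*\le C\qquad\text{and}\qquad J_\kappa\ge c\sqrt\Lambda\quad\text{for every }\kappa\in\mathcal U .$$

### 5.3 Limits of the result in higher dimensions

**Proposition 5.4.** For every $n\ge4$:

1. Theorem 4.1(1) is false with the uniform norm in place of the $L^1$ norm.
2. Both statements of Theorem 4.1 are false if (H2) is omitted.

## 6 Conclusions

Under Hypothesis 2.2, requiring a smooth feedback to stabilize every state does not raise the infimum of the average cost in dimension four or more. In dimensions two and three, it can raise it by any factor. In these examples, no amount of training can make a continuous static controller both nearly optimal and verifiably stable. The conflict disappears once the controller has enough internal states to reach dimension four.

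## A Basic properties of coverings and regular trajectories

**Lemma A.1 (Finite Selection).** Given open sets $U_\alpha\subseteq X\setminus\{0\}$ and numbers $a_\alpha\ge0$, let

$$\varphi(x)=\min\Big\{J_0(x),\ \inf_{\alpha:\,x\in U_\alpha}a_\alpha\Big\}.$$

Then $\varphi$ is measurable. For every $\eta>0$, there are finitely many pairs $(U_j,a_j)$ in the family and nonnegative $\chi_j\in C_c^\infty(U_j)$ such that $\chi_0:=1-\sum_{j\ge1}\chi_j\ge0$ and

$$\int\Big(\chi_0J_0+\sum_{j\ge1}\chi_ja_j\Big)d\mu\le\int\varphi\,d\mu+\eta. \tag{5}$$

*Proof.* For each rational $q$, the union of the sets $U_\alpha$ with $a_\alpha<q$ has a countable subcover. Hence a countable subfamily defines the same $\varphi$. By dominated convergence, a finite subfamily defines a function whose integral is larger by at most $\eta/2$.

Assign each point where this function is less than $J_0$ to the first index attaining the minimum. This gives disjoint Borel subsets of the $U_j$. Approximate them in measure by compact subsets. Take $\chi_j$ equal to one on these compact sets, with values in $[0,1]$ and with disjoint supports in sufficiently small neighborhoods of them. ∎

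**Lemma A.2.** Assume (H1). Regularity persists under small changes of the initial state and control, and under restriction to a nondegenerate subinterval. At a regular trajectory on $[t_0,T]$ with $\gamma(t_0)$ fixed, the maps

$$u\mapsto(\gamma(s),\gamma(t)),\qquad u\mapsto(\gamma(t),u(t))$$

are submersions on $\mathcal A$ whenever $t_0<s<t\le T$.

*Proof.* The controllability Gramian is continuous, which gives the first claim. The linearization fails to be controllable on a subinterval exactly when a nonzero solution $p$ of the adjoint equation satisfies $g(\gamma)^Tp=0$ there. This function is analytic in time, so it would vanish on all of $[t_0,T]$.

The linearization is therefore controllable on both $[t_0,s]$ and $[s,t]$. Thus the first differential is onto for variations in $L^2$. A continuous linear surjection onto a finite-dimensional space remains onto on every dense subspace, in particular on the polynomials. For the second map, use that polynomials vanishing at $t$ are also dense in $L^2$, while constants vary $u(t)$. ∎

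We use the following case of the transversal density theorem (Abraham & Robbin, 1967, Theorem 19.1).

**Lemma A.3 (Avoidance).** Let $P$ be a separable smooth Banach manifold, let $S$ and $N$ be finite-dimensional manifolds with $\dim S\le2$, and let $\Phi:P\times S\to N$ be smooth. Suppose that each $\Phi(\cdot,s)$ is transverse to each of countably many submanifolds of $N$ of codimension at least three. Then, for a residual set of $p\in P$, the map $\Phi(p,\cdot)$ misses all these submanifolds.

When $S$ has boundary or corners, we apply the lemma to each open face. Finite intersections of residual sets are dense.

## B Proofs in Section 3

**Proof of Lemma 3.1:** Let $K=\operatorname{supp}(\kappa-\kappa_0)$. A maximal solution with finite final time would eventually stay outside $K$. It would then be a solution of $F$, which is forward complete in $X$. Hence all solutions exist for all positive time.

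The derivative of $W_h$ along the closed loop is $-1$ outside $K$ and has a negative maximum on $K$. Along a nonzero solution, therefore, $W_h\to-\infty$. Since $h$ is bounded, $\tau\to-\infty$ and the solution tends to $0$. Near $0$ we have $\kappa=\kappa_0$, which gives finite cost and the Hurwitz property. ∎

**Proof of Proposition 3.2:** We prove (1) in three steps.

**Step 1: A finite mixture.** Suppose that a $W_h$-decreasing trajectory has completed cost less than $a$. Both properties persist when the same control is applied from any state in some open neighborhood $U$ of its initial state. Thus $V^h$ is the function $\varphi$ of Lemma A.1 for the family of these pairs $(U,a)$. Select $U_j,a_j,\chi_j$ satisfying (5), with associated controls $u_j$ on $[0,T_j]$.

Set $T_0=0$ and $\mu_j=\chi_j\mu$ for $j\ge0$. Define

$$\bar u_j(t,x)=\begin{cases}u_j(t),&t<T_j,\\ \kappa_0(x),&t\ge T_j.\end{cases}$$

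Let $K\subset X\setminus\{0\}$ be the compact set swept out by the supports of the $\mu_j$, $j\ge1$, under $u_j$ during $[0,T_j]$. Add to $\mu_0$ a small nonnegative function in $C_c^\infty(X)$ that is positive on $K$. Then $\sum_j\mu_j\ge\mu$.

Let $\rho_j(t,\cdot)$ be the density obtained by transporting $\mu_j$ along $\dot x=f+g\bar u_j$. If the addition to $\mu_0$ is small enough, (5) gives

$$\mathcal C:=\sum_j\int_0^\infty\!\!\int L(x,\bar u_j)\,\rho_j\,dx\,dt\le\int V^h\,d\mu+2\eta .$$

**Step 2: The averaged feedback.** For $x\ne0$, define

$$\rho(x)=\sum_j\int_0^\infty\rho_j(t,x)\,dt,\qquad \nu(x)=\sum_{j\ge1}\int_0^{T_j}\big(u_j(t)-\kappa_0(x)\big)\rho_j(t,x)\,dt .$$

Each $\rho_j$ is smooth in $x$, with derivatives continuous in $(t,x)$. Its support shrinks to the origin as $t\to\infty$, because attraction is uniform on compact sets. On a compact subset of $X\setminus\{0\}$, only a bounded time interval therefore contributes to $\rho$, so $\rho$ is smooth. It is positive on $K$ because $\mu_0$ is. The function $\nu$ is smooth and supported in $K$.

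Consequently $\kappa=\kappa_0+\nu/\rho$, taken equal to $\kappa_0$ outside $K$, is smooth. Where $\rho(x)>0$, the value $\kappa(x)$ is the average of the $\bar u_j(t,x)$ with weights $\rho_j(t,x)\,dt/\rho(x)$. Every value with positive weight satisfies $DW_h\cdot(f+g\bar u_j)<0$, and this inequality is affine in the control. Elsewhere $\kappa=\kappa_0$. Hence $\kappa\in\mathcal U_h$, and $\kappa\in\mathcal U^\infty$ by Lemma 3.1.

**Step 3: Its cost.** Every solution in the mixture tends to $0$. Differentiating $J_\kappa$ along these solutions and using (2), we obtain

$$\begin{aligned}
\int J_\kappa\,d\mu\le\sum_j\int J_\kappa\,\mu_j\,dx
&=-\sum_j\int_0^\infty\!\!\int DJ_\kappa\cdot(f+g\bar u_j)\,\rho_j\,dx\,dt\\
&=-\int DJ_\kappa\cdot(f+g\kappa)\,\rho\,dx\\
&=\int L(x,\kappa)\,\rho\,dx\ \le\ \mathcal C .
\end{aligned}$$

The last step is Jensen's inequality. To justify the exchanges of integrals, note that $-DJ_\kappa\cdot(f+g\bar u_j)\rho_j=L(x,\kappa_0)\rho_j\ge0$ outside $K$. On $K$, this integrand is bounded and vanishes for large $t$. Letting $\eta\to0$ proves (1).

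For (2), the curve $\gamma$ is an embedding because $(W_h\circ\gamma)'<0$. Extend $u-\kappa_0\circ\gamma$ from this curve to a smooth function $v$ on $X$. The inequality $DW_h\cdot(F+gv)<0$ holds near the curve. Multiply $v$ by a cutoff with values in $[0,1]$, equal to one on the curve and compactly supported in such a neighborhood. The inequality then holds throughout $X\setminus\{0\}$.

Put $w=W_h(\gamma(T))$. Let $\zeta_\delta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,w]$, and one on $[w+\delta,\infty)$. Then $\kappa_\delta=\kappa_0+\zeta_\delta(W_h)v$ belongs to $\mathcal U_h$. Its local bounds and its rate of decrease of $W_h$ are uniform in $\delta$. Its solution from $x$ follows $\gamma$ until $W_h=w+\delta$, reaches $W_h=w$ after a further time $O(\delta)$, and then follows $F$. Its cost tends to the completed cost of $\gamma$ as $\delta\to0$. ∎

**Proof of Lemma 3.3:** Take a control of cost less than $a$ that steers $x$ to $0$ in $X$. At a large time $t_1$, switch to $u=0$ for one time unit, and set $T=t_1+1$. As $t_1\to\infty$, this last piece tends uniformly to the equilibrium. For large $t_1$, the completed cost is therefore less than $a$, and the Gramian is invertible by (H1).

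Approximate this control in $L^2(0,T)$ by polynomials satisfying $u(0)=\kappa_0(x)$. The states converge uniformly, and the coefficients of the linearization converge in $L^2$. Both the completed cost and the Gramian converge, so a close approximation retains both properties. It also satisfies $(\tau\circ\gamma)'(0)=-1$.

If the resulting solution meets the origin, stop it shortly before the first such time. Since $J_0$ is continuous and $J_0(0)=0$, the completed cost remains less than $a$. Controllability persists by the analyticity argument of Lemma A.2. ∎

**Proof of Proposition 3.4:** Write $c_j=\Pi\circ\gamma_j$. Let $P$ be an arbitrarily small open neighborhood of the given controls on which the assumptions remain valid.

**Step 1: Removing crossings.** Consider the equation $c_i(s)=c_j(t)$ with $(i,s)\ne(j,t)$. It has no solution in which both times are initial times. In every other case, Lemma A.2 lets us vary one of $\gamma_i(s),\gamma_j(t)$ in any direction while fixing the other. Since $\Pi$ is a submersion, the map from $P$ to $(c_i(s),c_j(t))$ is transverse to the diagonal of $M\times M$. The diagonal has codimension $n-1\ge3$. By Lemma A.3, the curves $c_j$ are injective and pairwise disjoint for a residual set of controls.

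**Step 2: Removing backward tangencies.** Suppose that $\dot\gamma_j(t)=-\lambda F(\gamma_j(t))$ with $\lambda\ge0$. Then $t>t_j$, since $(\tau\circ\gamma_j)'(t_j)<0$. Moreover,

$$\Big(\gamma_j(t),\ \frac{u_j(t)+\lambda\kappa_0(\gamma_j(t))}{1+\lambda}\Big)\in\mathcal E .$$

For fixed $(t,\lambda)$, this pair depends submersively on $u_j$, by Lemma A.2. By (H2), countably many submanifolds of codimension three cover $\mathcal E$. Lemma A.3, with parameters $(t,\lambda)$, excludes these tangencies for a residual set of controls.

Fix controls in both residual sets. If $c_j'(t)=0$, then $\dot\gamma_j(t)\in\ker D\Pi=\mathbb RF$. By Step 2, it is a positive multiple of $F$. Hence

$$c_j'(t)=0\quad\Longrightarrow\quad(\tau\circ\gamma_j)'(t)<0. \tag{6}$$

**Step 3: Constructing $h$.** By (6) and the assumption at $t_j$, the compact set $\{(\tau\circ\gamma_j)'\ge0\}$ lies in the relatively open set

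$$I_j=\{t\in(t_j,T_j]:c_j'(t)\ne0\}.$$

Choose a smooth $\zeta_j\ge0$ that equals one on this compact set and has compact support in $I_j$. For large $A$, the function $\psi_j(t)=-A\int_{t_j}^t\zeta_j(s)\,ds$ satisfies

$$(\tau\circ\gamma_j+\psi_j)'<0\quad\text{on }[t_j,T_j]. \tag{7}$$

Let $\Gamma=\bigcup_jc_j(\operatorname{supp}\psi_j)$. Since $\psi_j$ vanishes near $t_j$, Step 1 gives property (1).

By Step 1 and compactness, a small neighborhood of $c_j(t)$ meets the curves only in the image under $c_j$ of a small interval about $t$. On such an interval, either $c_j$ is an embedding or $\psi_j$ is constant. In both cases, $\psi_j\circ c_j^{-1}$ has a smooth local extension to $M$. A partition of unity yields $h\in C^\infty(M)$ with $h\circ c_j=\psi_j$ for all $j$.

These identities persist when $h$ is multiplied by any cutoff equal to one near $\Gamma$, because $h$ vanishes on the parts of the curves outside $\Gamma$. Property (2) now follows from (7). ∎

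**Proof of Proposition 3.5:** Since $V^h\ge V^*$, only the upper bound is needed.

**Step 1: Joining a trajectory from nearby states.** Given $x\ne0$ and $a>V^*(x)$, take $(\gamma,u)$ from Lemma 3.3. Choose $\sigma\in(0,T)$ such that $(\tau\circ\gamma)'<0$ on $[0,\sigma]$. Write $\gamma_{y,v}$ for the solution from $y$ with control $v$.

By Lemma A.2, the map $(y,v)\mapsto(y,\gamma_{y,v}(\sigma))$ is a submersion at $(x,u)$. It therefore maps every neighborhood of $(x,u)$ onto a neighborhood of $(x,\gamma(\sigma))$. By continuity, there are open neighborhoods $U$ of $x$ and $\mathcal T$ of $(\gamma(\sigma),u)$ with the following properties.

- Each $(z,\tilde u)\in\mathcal T$ defines a regular trajectory on $[\sigma,T]$, starting at $z$, along which $\tau$ initially has negative derivative. We call it a *trunk*.
- For each trunk and each $y\in U$, there is a regular $\tau$-decreasing trajectory from $y$ to $z$ on $[0,\sigma]$ whose concatenation with the trunk has completed cost less than $a$. We call it a *feeder*.

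In particular, $V^*<a$ on $U$. The function $\varphi$ of Lemma A.1 for all these pairs $(U,a)$ is thus $V^*$. Select finitely many pairs, and cutoffs, satisfying (5).

**Step 2: Choosing the trunks.** Since $\Pi$ is open, we can choose one trunk for each selected pair so that their initial states $z_j$ have distinct projections. Apply Proposition 3.4, with perturbations small enough to remain in the sets $\mathcal T_j$. Let $c_j$ be the projected trunks and let $\Gamma$ be the resulting compact set.

Choose $h_k$ supported within distance $1/k$ of $\Gamma$ so that every trunk is $W_{h_k}$-decreasing. The set $\Pi^{-1}(\Gamma)$ has Lebesgue measure zero, since $\Gamma$ lies in finitely many smooth curves and $\Pi$ is a submersion.

**Step 3: Choosing the feeders.** Fix $y\in U_j$ with $\Pi(y)\notin\Gamma$. Apart from the endpoint constraint, all conditions defining a feeder are open. By Lemma A.2, the controls of feeders from $y$ to $z_j$ form a nonempty Banach submanifold $P$ of $\mathcal A$. The same lemma shows that $v\mapsto\gamma_{y,v}(t)$ is a submersion on $P$ for $0<t<\sigma_j$.

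For each $i$, apply Lemma A.3 to

$$(v,t,s)\mapsto\big(\Pi(\gamma_{y,v}(t)),\,c_i(s)\big)$$

and the diagonal of $M\times M$. We obtain a feeder whose projection avoids every $c_i$ for $0<t<\sigma_j$. Its endpoints also project outside $\Gamma$. Its projection is therefore a compact set disjoint from $\Gamma$.

For large $k$, we have $W_{h_k}=\tau$ near this feeder. The feeder followed by the trunk is then $W_{h_k}$-decreasing, and $V^{h_k}(y)<a_j$.

**Step 4: Integration.** Since also $V^{h_k}\le J_0$, we conclude that

$$\limsup_{k\to\infty}V^{h_k}\le\chi_0J_0+\sum_{j\ge1}\chi_ja_j\quad\text{almost everywhere}.$$

The reverse Fatou lemma and (5) give $\limsup_k\int V^{h_k}d\mu\le\int V^*d\mu+\eta$. Let $\eta\to0$. ∎

## C Proofs in Section 4

**Proof of Theorem 4.1:** For (1), choose $\mu\ge1$ on $\Omega$. Propositions 3.5 and 3.2 give $h$ and $\kappa\in\mathcal U_h$ with $\int(J_\kappa-V^*)\,d\mu\le\varepsilon$. The integrand is nonnegative, so the claim follows.

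For (2), the case $x=0$ is immediate. If $x\ne0$ and $a>V^*(x)$, apply Proposition 3.4 to the single trajectory of Lemma 3.3. A sufficiently small perturbation keeps its completed cost below $a$. Proposition 3.2(2) then gives $\kappa\in\mathcal U_h$ with $J_\kappa(x)<a$. The last assertion is part of the definition of $\mathcal U_h$. ∎

**Proof of Theorem 4.3:** Take $\kappa$ from Theorem 4.1(1) with tolerance $\varepsilon/3$. A closed-loop solution follows $F$ until it meets the compact support of $\kappa-\kappa_0$. Hence $J_\kappa\ge J_0-C$ for a constant $C$, and $J_\kappa$ has compact sublevel sets.

Choose $\delta>0$ with $2\delta\int_\Omega J_\kappa\,dx\le\varepsilon/3$. Set

$$V=(1+2\delta)J_\kappa,\qquad c=\max_\Omega V+1,\qquad K=\{V\le c+2\}.$$

By (2), $DV\cdot(f+g\kappa)+L(x,\kappa)\le-2\delta Q$.

Extend $V$ from a neighborhood of $K$ to a smooth function on $\mathbb R^n$, and let $B$ be a closed ball containing $K$. One-hidden-layer tanh networks are dense in $C^2(B)$ (Pinkus, 1999, Theorem 4.1). By continuity in the inner parameters, so are the networks (3). In particular, their values and gradients at $0$ span $\mathbb R^{n+1}$. Correcting an approximation by $n+1$ fixed networks, we obtain $\hat V$ arbitrarily close to $V$ in $C^2(B)$ with $\hat V(0)=0$ and $D\hat V(0)=0$.

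Thus $|\hat V-V|\le\eta$ and $|D\hat V-DV|\le\eta|x|$ on $B$, with $\eta$ arbitrarily small. On $K$, we have $|f+g\kappa|\le C_1|x|$ and $Q\ge c_1|x|^2$ for some positive constants. For small $\eta$, it follows that

$$D\hat V\cdot(f+g\kappa)+L(x,\kappa)\le-\delta Q\quad\text{on }K.$$

The control $\hat\kappa$ minimizes the left side, which proves item 2. Items 1 and 4 follow by taking $\eta\le1$ and $\eta|\Omega|\le\varepsilon/3$.

Items 1 and 2 make the compact set $\Omega_c$ forward invariant. LaSalle's principle shows that all solutions in it tend to $0$. Integrating item 2 gives $J_{\hat\kappa}\le\hat V$, which proves item 3. ∎

**Proof of Corollary 4.4:** The extended system has dimension four and satisfies (H1). The rank in (H2) increases by $4-n$, and $(\kappa_0(x),-z)$ satisfies (H3). The open-loop problem separates, and the value of its $z$-part is $|z|^2$. ∎

## D Proofs in Section 5

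**Proof of Theorem 5.1:** Conditions (H1) and (H2) are immediate, and $\kappa_0=-\sin\theta+b\omega-\theta-\omega$ satisfies (H3). The energy obeys $\dot E=u\omega-b\omega^2$.

(1) A solution that stays in $G$ forever has infinite cost, since $\theta\ge\pi/2$ there. Otherwise, let $t_1$ be the first time at which $E=0$. On $[0,t_1]$, we have $\theta\in[\pi/2,3\pi/2]$ and $|\omega|\le\sqrt2$.

There is no equilibrium in $G$, so the continuous function $\sin\theta+\kappa(\theta,0)$ has one strict sign on $[\pi/2,3\pi/2]$. Thus $\dot\omega$ has the same strict sign at every zero of $\omega$, and there is at most one such zero in $[0,t_1]$. It follows that $\int_0^{t_1}|\omega|\,dt\le2\pi$ and $\int_0^{t_1}\omega^2dt\le2\sqrt2\,\pi$. By the Cauchy–Schwarz inequality,

$$\frac12\le\int_0^{t_1}u\omega\,dt\le(2\sqrt2\,\pi)^{1/2}\Big(\int_0^{t_1}u^2dt\Big)^{1/2}.$$

The cost is therefore at least $R/(8\sqrt2\,\pi)>R/36$.

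(2) Fix $x\in O$ and $\eta>0$, and first take $b=0$. If $x=(\pi,0)$, apply a short push with $\int u^2dt\le\eta$ that keeps the state in $O$. We may then assume $E>-1$. Apply

$$u=\eta\,\zeta(\theta)\min\{\omega,0\},$$

where $\zeta$ is a smooth cutoff with values in $[0,1]$, supported in $(\pi/2,3\pi/2)$ and equal to one near $\pi$.

The energy is nondecreasing. As long as $E<1$, the motion near the two saddles is free, and the pendulum keeps oscillating about $\theta=\pi$. Its speed near $\theta=\pi$ is bounded below, so each complete swing with $\omega<0$ adds at least a fixed amount of energy. Hence $E$ reaches $1$ in finite time, at a point where $\omega<0$. Switch off the control at that time. The state then follows the separatrix and tends exponentially to $(0,0)$.

During pumping, $u^2\le\eta u\omega=\eta\dot E$. The whole trajectory therefore has $\int u^2dt\le3\eta$ and finite state cost $C_{x,\eta}$. For $b>0$, the control $u+b\omega$ produces the same trajectory. Consequently

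$$V^*(x)/R\le C_{x,\eta}/R+6\eta+2b^2C_{x,\eta}.$$

Let $R\to\infty$ and $b\to0$, and then let $\eta\to0$. This proves pointwise convergence. For $R\ge1$ and $b\le1$, the feedback $\kappa_0$ bounds $V^*/R$ uniformly on $O$. Dominated convergence completes the proof. ∎

**Proof of Theorem 5.3:** No equilibrium of (4) lies on the planes $x_3=1$ or $x_3=2$, and $g$ is invertible elsewhere. Thus Hypothesis 2.2 holds with $\kappa_0=0$. Let $S=\{1\le x_3\le2\}$. Under every control, its two boundary planes are crossed transversally and downward.

**Step 1: A cheap knotted route.** Let $\alpha$ be a smooth embedded arc from $(0,0,2)$ to $(0,0,1)$, tied in a trefoil. Take it vertical near its ends, with its interior in $\operatorname{int}S$. Parametrize it so that it follows the uncontrolled motion near its ends. Since $g$ is invertible in $\operatorname{int}S$, a bounded, compactly supported control $\bar u$ steers $(0,0,3)$ down the axis, along $\alpha$, and then down the axis to $0$. Let $Z$ be the closure of this route, and write $Z_d=\{\operatorname{dist}(\cdot,Z)\le d\}$.

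Let $N$ be a closed tubular neighborhood of $\alpha$ in $S$, meeting the boundary planes in its two end discs. Choose $d>0$ such that $Z_{3d}\cap S$ lies in the interior of $N$ relative to $S$. Choose a bounded neighborhood $O'\subset\{x_3>2\}$ of $(0,0,3)$ from which $\bar u$ produces solutions that remain in $Z_d$.

Let $q$ be continuous, zero on $Z_d$, and one where $\operatorname{dist}(\cdot,Z)\ge2d$. Take a polynomial $q_\Lambda$ with $|q_\Lambda-q|\le\Lambda^{-1/2}$ on $Z_{3d}$, and set

$$Q=|x|^2(1+\Lambda q_\Lambda^2).$$

On $Z_d$, we have $Q\le2|x|^2$. Hence $V^*\le C$ on $O'$, independently of $\Lambda$.

On the shell $2d\le\operatorname{dist}(x,Z)\le3d$, we have $|x|\ge2d$ and $q_\Lambda\ge1/2$. Therefore

$$L\ge\Lambda d^2+|u|^2\ge c_1\sqrt\Lambda\,(1+|u|)\ge c_2\sqrt\Lambda\,|\dot x|$$

there, with positive constants independent of $\Lambda$. Every solution from $O'$ that leaves $Z_{3d}$ thus costs at least $c_2d\sqrt\Lambda$.

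**Step 2: Admissible feedbacks cannot follow it.** Suppose that $\kappa\in\mathcal U$ has a solution from $O'$ that stays in $Z_{3d}$. Its full orbit meets $S$ in a single compact embedded arc $\beta$. This arc joins the end discs of $N$ and avoids the lateral boundary annulus $A$ of $N$.

Every closed-loop solution starting in $S$ reaches the bottom plane, because it tends to $0$. By transversality, the hitting time is continuous. By uniqueness, solutions from $S\setminus\beta$ never meet $\beta$. The flow, stopped at the bottom plane, is therefore a deformation retraction of $S\setminus\beta$ onto that plane with one point removed. Hence

$$\pi_1(S\setminus\beta)\cong\mathbb Z,$$

and this group is generated by the boundary circle of the bottom disc of $N$.

Let $Y$ be the closure of $S\setminus N$. Then $S\setminus\beta$ is the union of the path-connected sets $Y$ and $N\setminus\beta$, which meet in the collared annulus $A$. The map $\pi_1(A)\to\pi_1(S\setminus\beta)$ is an isomorphism, so $\pi_1(A)$ injects into the fundamental groups of both pieces. Van Kampen's theorem gives

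$$\pi_1(S\setminus\beta)=\pi_1(Y)*_{\pi_1(A)}\pi_1(N\setminus\beta),$$

and each factor injects into this amalgamated product. But $\pi_1(Y)$ is the trefoil group, which is nonabelian and cannot embed in $\mathbb Z$. This contradiction shows that every admissible closed-loop solution from $O'$ leaves $Z_{3d}$. ∎

**Proof of Proposition 5.4:** In both examples, $R=I$.

(1) Take $\dot x=u$ on $\mathbb R^n$, which satisfies Hypothesis 2.2. Fix $|\bar x|=4$ and let $Q=|x|^2+\Lambda\zeta$. Here $\zeta\ge0$ is smooth, equals one for $|x-\bar x|\le1$, and vanishes for $|x-\bar x|\ge2$. Let $\Omega=\{|x-\bar x|\le3\}$.

On $\partial\Omega$, the value $V^*$ is bounded independently of $\Lambda$, whereas $V^*(\bar x)\ge2\sqrt\Lambda$. For large $\Lambda$, every continuous function within uniform distance one of $V^*$ on $\Omega$ has an interior maximum. By (2), $J_\kappa$ has no critical point in $\Omega$ for $\kappa\in\mathcal U^\infty$.

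(2) Write $x=(x_1,x')$ and $u=(u_1,u')$. On $X=\{|x_1|<3\}$, consider

$$\dot x_1=u_1,\qquad \dot x'=(1-x_1)u'.$$

Condition (H1) holds, and $\kappa_0=(-x_1,-(1-x_1)x')$ satisfies (H3).

The first component of an admissible feedback cannot vanish on the hyperplane $x_1=1$, since that would create an equilibrium. It therefore has one sign there. This sign is negative, because states with $x_1>1$ must tend to $0$. Thus $\{x_1\le1\}$ is forward invariant.

Let $Q=|x|^2+\Lambda\zeta$, where $\zeta\ge0$ is smooth, equals one on $\{x_1\le1,\ 1\le|x'|\le2\}$, and vanishes outside $\{x_1<3/2,\ 1/2<|x'|<5/2\}$. From any state with $x_1<1$ and $|x'|>3$, every admissible feedback must cross the first of these sets. Since $|\dot x'|\le4|u|$, the crossing costs at least $\sqrt\Lambda/2$. An open-loop control can instead move to $x_1=2$, bring $x'$ to zero, and return along the axis, at a cost independent of $\Lambda$. ∎

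## E Limitations and future work

- **Computation:** The positive results are existence theorems. They give no bound on network width or verification time, and they do not show that policy iteration finds the feedbacks constructed here.
- **Worst-case cost:** Every state is stabilized, but a small set of states may incur a large cost. We do not bound that cost uniformly as $\varepsilon\to0$.
- **Domain and regularity:** The construction preserves the domain of the initial controller and does not enlarge it. Systems that are not analytic, or have an uncontrollable linearization, are not covered.
- **Low dimensions:** We show that a gap can occur in dimensions two and three. Characterizing the systems for which it occurs remains open.
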